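# Path-Specific Counterfactual Fairness by Combining Predictions: When Are Two Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

In many applications, a sensitive attribute may influence a decision along some causal paths but not others. When every path is unfair and the causal model is invertible, Zhou et al. (2024) showed that the best fair predictor averages one factual and one counterfactual prediction. We determine the sets of unfair paths for which this remains true. The answer is a necessary and sufficient graphical condition, valid for every causal graph and every pattern of nonlinear interactions. Linear mechanisms support every path set containing the direct path. Separable mechanisms support exactly the sets defined by exempting edges, and general mechanisms exactly those defined by exempting variables. When the condition fails, the optimal predictor generically needs infinitely many predictions, and the price of fairness stays bounded away from zero even as the effect of the sensitive attribute vanishes. We also derive the exact limiting trade-off under approximate fairness.

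## 1 Introduction

Decisions in hiring, admissions and lending often rely on features that a sensitive attribute has influenced. Counterfactual Fairness (CF) forbids all such influence on a prediction (Kusner et al., 2017). Path-specific CF forbids it only along designated causal paths (Chiappa and Gillam, 2018; Wu et al., 2019). For example, a university may accept an effect of gender through choice of department while rejecting a direct effect.

For ordinary CF in invertible models, Zhou et al. (2024) found the optimal predictor and its excess risk. Their method, Plug-in Counterfactual Fairness (PCF), averages the predictions at a record and at its counterfactual. It works because switching the attribute twice restores the original record, so the fairness constraints split into disjoint pairs.

A path-specific switch need not undo itself. Two switches can produce a *different* member of the original group, who must then receive the same prediction. We therefore ask: **for which sets of unfair paths are two predictions still enough, and what does fairness cost for the others?**

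Our contributions are as follows.

1. We give a complete graphical criterion, *coherence*, for any prescribed pattern of interactions in the mechanisms (Theorem 3.5). Three special cases are:

   | Feature mechanisms | Two predictions suffice in all such models exactly when the unfair paths are |
   |---|---|
   | linear | any set containing the direct path |
   | sums of univariate functions | all paths avoiding some set of edges of the feature graph |
   | unrestricted | all paths avoiding some set of features |

2. We express the optimal predictor for every path set as an average over iterated counterfactuals (Theorem 3.3). Without coherence, generically no finite number of predictions determines it.

3. We find the limiting fairness–risk frontier when the attribute has a small effect $\varepsilon$ (Theorem 3.7). Perfect fairness costs $O(\varepsilon^2)$ with coherence and generically $\Omega(1)$ without it.

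## 2 Preliminaries

**Notation.** Let $A\in\{0,1\}$ be the sensitive attribute, $X\in\mathbb R^d$ the features and $Y$ the target. A *record* is $z=(a,x)=(z_0,\dots,z_d)$. The *feature graph* is a directed acyclic graph on $0,\dots,d$, listed in topological order, with node $0$ representing $A$. The features satisfy
$$X_k=f_k(Z_{\mathrm{pa}(k)},U_k).$$
A predictor $\hat Y=\phi(Z)$ may use the entire record. Its risk $\mathcal R(\phi)$ is squared loss for square-integrable $Y$, or cross-entropy for binary $Y$. The Bayes predictor $\phi^*(z)=\mathbb E[Y\mid Z=z]$ has risk $\mathcal R^*$.

**Path-specific counterfactuals.** A *route* is a directed path in the feature graph, possibly a single node, understood to continue to $\hat Y$ by one last edge. Juxtaposition denotes concatenation. Fix a nonempty set $\Gamma$ of routes starting at $0$, the *unfair paths*. The one-node route $0$ is the direct path $A\to\hat Y$.

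Suppose the record $z$ determines its noise $u$. For a route $r$ starting at $k$, the value that node $k$ sends along $r$ is
$$
z^{[r]}=\begin{cases}1-a,&k=0,\ r\in\Gamma,\\ a,&k=0,\ r\notin\Gamma,\\ f_k\big((z^{[ir]})_{i\in\mathrm{pa}(k)},u_k\big),&k\ge1.\end{cases}\tag{1}
$$
This is the usual nested counterfactual (Pearl, 2001; Shpitser and Tchetgen Tchetgen, 2016). The predictor receives the record $G(z)=(z^{[0]},\dots,z^{[d]})$.

**Definition 2.1 (Path-specific fairness).** Let $\mathrm{TE}_\Gamma(\phi)=\mathbb E|\phi(Z)-\phi(GZ)|$. A predictor is *fair* if $\mathrm{TE}_\Gamma(\phi)=0$.

This is the individual-level condition of Wu et al. (2019) and Nilforoshan et al. (2022), specialized to invertible models. It protects members of both groups. When $\Gamma$ contains all paths, it is ordinary CF.

## 3 Path-Specific Fairness via Output Combination

### 3.1 Problem Setup

We use the following assumption throughout. Proofs are in Appendix A.

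**Assumption 3.1.**

1. $A$ is independent of $U$, and $p_a=P(A=a)>0$. The vector $U$ has a continuous positive density on $\mathbb R^d$.
2. Each $f_k$ is $C^1$. As a function of $u_k$, it is a bijection of $\mathbb R$ with nonzero derivative.

The coordinates of $U$ may be dependent. Write $\rho$ for the density of $Z$, and $\mathcal I$ for the $\sigma$-field of sets that are $G$-invariant up to null sets.

**Lemma 3.2.** The map $G$ is a $C^1$ diffeomorphism of $\{0,1\}\times\mathbb R^d$. A predictor is fair if and only if it is $\mathcal I$-measurable.

Thus a fair predictor is constant along almost every *orbit* $\{G^nz:n\in\mathbb Z\}$.

### 3.2 Optimal Predictor and Inherent Trade-off

Classical ergodic theory identifies the optimal constant on each orbit.

**Theorem 3.3.** Put $w_n(z)=\rho(G^nz)\,|\det DG^n(z)|$. For every integrable $\phi$, almost surely
$$
\bar\phi(z):=\lim_{N\to\infty}\frac{\sum_{|n|\le N}w_n(z)\phi(G^nz)}{\sum_{|n|\le N}w_n(z)}=\mathbb E[\phi\mid\mathcal I](z).\tag{2}
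$$
In particular, $\bar\phi$ is fair. The optimal fair predictor is $\overline{\phi^*}$. Its excess risk is $\mathbb E\operatorname{Var}(\phi^*\mid\mathcal I)$ for squared loss and $I(Z;Y\mid\mathcal I)$ for cross-entropy.

If $G^2=\mathrm{id}$, then (2) reduces to
$$
\bar\phi(z)=\frac{w_0(z)\phi(z)+w_1(z)\phi(Gz)}{w_0(z)+w_1(z)}.\tag{3}
$$
When all paths are unfair, $w_0:w_1=p_a:p_{1-a}$, and (3) is PCF.

### 3.3 When Two Predictions Suffice

An *interaction pattern* $H$ assigns to each feature $k$ a set $H_k$ of unordered pairs $\{i,l\}$ of its parents, with $i=l$ allowed. An *$H$-model* has mechanisms
$$
X_k=h_k(Z_{\mathrm{pa}(k)})+U_k,\qquad \partial_i\partial_lh_k\equiv0\ \text{ for }\{i,l\}\notin H_k.
$$
Here $h_k$ is smooth on $\mathbb R^{\mathrm{pa}(k)}$, and its derivatives of every order grow at most polynomially.

Let $\Gamma_i$ be the set of unfair paths ending at $i$. For a route $r$ starting at a feature $k$, and a parent $i$ of $k$, put
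$$\Gamma_i(r)=\{\gamma:\ \gamma\text{ is a path from }0\text{ to }i,\ \gamma r\in\Gamma\}.$$
At $r$, we call the parent $i$:

- *factual* if $\Gamma_i(r)=\varnothing$;
- *counterfactual* if $\Gamma_i(r)=\Gamma_i$;
- *frozen* if it is both.

Unrolling (1) shows that $z^{[ir]}$ is the value of node $i$ when $A$ is switched along exactly the paths in $\Gamma_i(r)$. A factual parent therefore supplies $z_i$, and a counterfactual parent supplies $(Gz)_i$.

**Definition 3.4 (Coherence).** The set $\Gamma$ is *coherent with $H$* if it contains the direct path and the following holds. For every feature $k$, route $r$ starting at $k$, and pair $\{i,l\}\in H_k$, the parents $i$ and $l$ are both factual, or both counterfactual, or one of them is frozen.

Only suffixes $r$ of unfair paths need checking, so coherence can be tested in time polynomial in $d$ and $|\Gamma|$.

A *finite post-processor* is a deterministic procedure that knows the feature model, receives $z$, evaluates $\phi^*$ at finitely many adaptively chosen records, and returns a prediction. The polynomial mechanisms of degree at most $D$ with pattern $H$ form a vector space. "Almost every polynomial $H$-model" refers to Lebesgue measure on this space, for any fixed $D\ge2$.

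**Theorem 3.5 (Dichotomy).** Fix any feature graph, pattern $H$ and nonempty $\Gamma$.

1. If $\Gamma$ is coherent with $H$, then $G^2=\mathrm{id}$ in every $H$-model. The two-point formula (3), applied to $\phi^*$, is the optimal fair predictor.
2. Otherwise, in almost every polynomial $H$-model, almost every orbit is infinite. In these models, no finite post-processor returns the optimal fair prediction almost surely for every smooth $\phi^*$ with values in $[1/4,3/4]$.

**Corollary 3.6 (Paths, edges and variables).**

1. If every $H_k$ is empty, $\Gamma$ is coherent exactly when it contains the direct path.
2. If every $H_k$ consists of all pairs $\{i,i\}$, $\Gamma$ is coherent exactly when it consists of all paths avoiding some set of edges of the feature graph.
3. If every $H_k$ contains all pairs, $\Gamma$ is coherent exactly when it consists of all paths avoiding some set $R$ of features. For these sets, $G^2=\mathrm{id}$ under Assumption 3.1 alone.

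The features in $R$ are the *resolving variables* of Kilbertus et al. (2017). They were introduced as a modeling choice. The corollary shows that they give the only nonempty path sets for which two predictions suffice in all invertible models.

### 3.4 Trade-off under Approximate Fairness

One might hope that incoherence matters little when $A$ has a weak effect, or when a small violation is tolerated. We now quantify both relaxations for squared loss.

Fix an $H$-model in which $U$ has finite moments of all orders. Let $\mathcal M_\varepsilon$ be the model whose mechanisms read $\varepsilon A$ in place of $A$. Let its Bayes predictor be $m(\varepsilon a,x)$, where $m$ is smooth with polynomially growing derivatives. Define
$$\mathcal E_\varepsilon(\tau)=\inf\{\mathcal R(\phi)-\mathcal R^*:\mathrm{TE}_\Gamma(\phi)\le\tau\}\quad\text{in }\mathcal M_\varepsilon.$$
Write $q$ for the feature density at $\varepsilon=0$, and $m_0=m(0,\cdot)$.

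For a route $r$, let $\omega(r)$ be the product of $\partial_ih_k$ over its edges $i\to k$. For a set of routes, let $\omega$ be the sum of these products. We define a scale $\eta_\varepsilon$ and a vector field $\xi$ on $\mathbb R^d$, evaluating all derivatives at $(0,x)$.

If the direct path is unfair, set $\eta_\varepsilon=\min(p_0,p_1)\varepsilon^2$ and
$$
\xi_j=\sum_{k\ge1}\ \sum_{r:\,k\leadsto j}\omega(r)\sum_{i,l\in\mathrm{pa}(k)}(\partial_i\partial_lh_k)\,\omega(\Gamma_i(r))\big[\omega(\Gamma_l(r))-\omega(\Gamma_l)\big].\tag{4}
$$
Otherwise, set $\eta_\varepsilon=\varepsilon$ and $\xi_j=\omega(\Gamma_j)$. In both cases, two switches displace a record along $\xi$ to leading order.

**Theorem 3.7 (Limiting frontier).** For every $t>0$,
$$
\lim_{\varepsilon\downarrow0}\mathcal E_\varepsilon(t\eta_\varepsilon)=\Psi(t):=\inf\Big\{\int(\psi-m_0)^2q:\ \psi\in C_c^\infty(\mathbb R^d),\ \int|\xi\cdot\nabla\psi|\,q\le t\Big\}.
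$$
Moreover, $\Psi(t)>0$ if and only if $t<t^*:=\int|\xi\cdot\nabla m_0|\,q$.

The violation can thus be reduced to $t^*\eta_\varepsilon$ at vanishing cost. Any further reduction by a constant factor has a cost of order one.

**Corollary 3.8.** If $\Gamma$ is coherent with $H$, then $\mathcal E_\varepsilon(0)=O(\varepsilon^2)$. Otherwise, for almost every polynomial $H$-model and almost every linear target $m_0(x)=\theta\cdot x$,
$$\liminf_{\varepsilon\downarrow0}\mathcal E_\varepsilon(0)>0.$$

The set of all paths is coherent with every pattern. Declaring some paths acceptable can therefore *increase* the price of fairness by an unbounded factor.

## 4 Related Works

**Path-Specific Fairness.** Nabi and Shpitser (2018) constrain average path-specific effects. Chiappa and Gillam (2018) correct individual records toward a fixed baseline group. Plečko and Meinshausen (2020) preserve resolving variables and the noise of the other features. Their construction underlies the sufficiency statement in Corollary 3.6(3).

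**Inherent Trade-offs.** Our starting point is the all-path result of Zhou et al. (2024). Generali Lince et al. (2026) study all-path CF through optimal transport, and Plečko and Bareinboim (2024) decompose the excess loss of constraints on averaged effects.

The closest negative result is due to Nilforoshan et al. (2022). They chain path-specific constraints to show that sufficiently random counterfactuals on a finite space force constant policies. We also chain constraints, but our counterfactuals are deterministic, and we characterize when the chains close. Edström et al. (2026) show that interactions in the *outcome* regression prevent two parity requirements from holding together. Our obstruction lies in the *feature* mechanisms and concerns a single requirement. The limit in Theorem 3.7 is a directional form of total variation denoising (Rudin et al., 1992).

**Mediation and Identification.** Natural effects are known to depend on the baseline when interactions are present (Pearl, 2001). In the simplest case, (4) is the mediated interaction of VanderWeele (2013), up to sign.

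Coherence differs from the recanting witness criterion for identification (Avin et al., 2005). The example below is incoherent and has no recanting witness. Conversely, in $A\to X_1\to X_2$ with $R=\{2\}$, the path set is always coherent although $X_1$ is a recanting witness.

## 5 An Analytic Example

We use the path set from the running example of Chiappa and Gillam (2018), omitting their covariate. The edges are $A\to X_1$, $A\to X_2$ and $X_1\to X_2$. Every path is unfair except $A\to X_2\to\hat Y$. By Corollary 3.6, this set is coherent for separable mechanisms but not for general ones.

With $U_1,U_2$ independent standard normal variables, let
$$X_1=A+U_1,\qquad X_2=\delta AX_1+U_2,\qquad Y=U_2.$$
The exact predictor $x_2-\delta ax_1$ satisfies ordinary CF for every $\delta$. It also satisfies path-specific CF when $\delta=0$. However,
$$G(0,x_1,x_2)=(1,x_1+1,x_2),\qquad G(1,x_1,x_2)=(0,x_1-1,x_2-\delta).$$
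Two switches subtract $\delta$ from $x_2$. For $\delta\neq0$, every fair predictor must therefore be periodic in $x_2$.

**Proposition 5.1.** Let $0<\delta\le2$ and $b=2\pi/\delta$. Every fair predictor has squared risk at least $1-2.1\,b^2e^{-b^2}$. The limiting frontier is $\Psi(t)=(1-t/\delta)_+^2$.

The best fair predictor explains all the variance of $Y$ at $\delta=0$. It explains less than $0.11\%$ for every $0<\delta\le2$.

## 6 Conclusion and Discussion

**Conclusion.** Coherence determines whether path-specific fairness can be solved by combining two predictions. It also determines whether the price of fairness generically vanishes with the effect of the sensitive attribute.

**Protecting one group only.** If the direct path is unfair and the constraint is imposed on only one group, records are again paired and the obstruction disappears. Our results therefore do not contradict methods that use a fixed baseline. They show what is lost when the same guarantee is extended to both groups. Indeed, our construction attaining the frontier in this case is exactly fair to the larger group and places all violation on the smaller one.

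**Scope.** We assume a binary attribute, continuous features and a known model. The frontier is established for squared loss in the weak-effect limit. Estimation from finite samples is not addressed.

## Appendix A: Proofs

### A.1 Proofs of Lemma 3.2 and Theorem 3.3

The coordinate $(Gz)_0$ is either always $a$ or always $1-a$. For $k\ge1$, the coordinate $(Gz)_k$ is a $C^1$ function of $z_0,\dots,z_k$. It is a bijection in $z_k$ with nonzero derivative. Solving successively for the coordinates shows that $G$ is a diffeomorphism. Since $\rho>0$, it preserves null sets. Fairness says $\phi=\phi\circ G$ almost surely, which is equivalent to $\mathcal I$-measurability. This proves the lemma.

We use the Hopf decomposition and Hurewicz's ergodic theorem (Aaronson, 1997, Chapter 1 and §2.2) in the following form. Let $G$ be an invertible nonsingular transformation of a standard probability space with measure $\mu$, and let $J_n=d(\mu\circ G^n)/d\mu$. Up to null sets, the space splits into two invariant parts.

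- The first is a disjoint union $\mathcal D=\bigsqcup_{n\in\mathbb Z}G^nW$ for a measurable set $W$.
- On the second, almost surely $\sum_{n\ge1}J_n=\infty$ and
$$\frac{\sum_{n=1}^NJ_n\,\phi\circ G^n}{\sum_{n=1}^NJ_n}\to\mathbb E[\phi\mid\mathcal I]$$
for each integrable $\phi$. The same holds for $G^{-1}$.

Here $J_n=w_n/\rho$. On the second part, combining the two one-sided limits gives (2), since the term $n=0$ is negligible.

On $\mathcal D$, change of variables gives, for every invariant set $B$,
$$\int_{B\cap\mathcal D}\phi\,d\mu=\int_{B\cap W}\sum_nw_n(z)\phi(G^nz)\,dz.$$
Applying this to $1$ and $|\phi|$ shows that both series in (2) converge absolutely almost everywhere on $W$. The identity $w_n(Gz)|\det DG(z)|=w_{n+1}(z)$ extends convergence to $\mathcal D$ and shows that their ratio is invariant. Substituting this ratio for $\phi$ leaves the right side unchanged. Hence the ratio is the conditional expectation.

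For either loss, the best $\mathcal I$-measurable predictor is $\mathbb E[Y\mid\mathcal I]=\overline{\phi^*}$. Its excess squared risk is $\mathbb E(\phi^*-\overline{\phi^*})^2$. Its excess cross-entropy is $\mathbb E\,\mathrm{KL}(\mathrm{Ber}(\phi^*)\,\|\,\mathrm{Ber}(\overline{\phi^*}))$. These are the stated quantities. ∎

### A.2 Two Lemmas on Repeated Switches

In $\mathcal M_\varepsilon$, write $G(a,x)=(a',g_a(x))$. Additivity of the noise implies that $g_a(x)_j-x_j$ depends only on $x_1,\dots,x_{j-1}$. Thus $g_a$ preserves volume. Likewise $\xi_j$ depends only on earlier coordinates, so $\operatorname{div}\xi=0$.

**Lemma A.1.** For both values of $a$, we have $g_a(x)=x+O(\varepsilon)$. Moreover,
$$
\begin{aligned}
g_{1-a}(g_a(x))&=x+\varepsilon^2\xi(x)+O(\varepsilon^3)&&\text{if }0\in\Gamma,\\
g_a(x)&=x+(1-2a)\varepsilon\xi(x)+O(\varepsilon^2)&&\text{if }0\notin\Gamma.
\end{aligned}
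$$
The implied constants grow at most polynomially in $x$.

*Proof.* Allow $z_0$ to be real, and shift it by $s$ along the unfair paths. For a route $r$ starting at $k$, let $\Delta_s^r(z)$ be the resulting change in the value sent along $r$. If $k=0$, then $\Delta_s^r=s\mathbf 1[r\in\Gamma]$. Otherwise,
$$
\Delta_s^r(z)=h_k\big((z_i+\Delta_s^{ir}(z))_{i\in\mathrm{pa}(k)}\big)-h_k(z_{\mathrm{pa}(k)}).\tag{5}
$$
Define $\Phi_s(z)_k=z_k+\Delta_s^k(z)$. Then $g_a(x)$ is the feature part of $\Phi_{(1-2a)\varepsilon}(\varepsilon a,x)$.

Let $v^r$ and $b^r$ be the first and second derivatives of $\Delta_s^r$ at $s=0$. Write $v=(v^0,\dots,v^d)$, and similarly $b$. Differentiating (5) gives
$$
v^r=\sum_i(\partial_ih_k)v^{ir},\qquad b^r=\sum_i(\partial_ih_k)b^{ir}+\sum_{i,l}(\partial_i\partial_lh_k)v^{ir}v^{lr}.
$$
The first recursion yields $v^i=\omega(\Gamma_i)$ and $v^{ir}=\omega(\Gamma_i(r))$. This proves the first-order statements.

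Put $\kappa^r=b^r-v\cdot\nabla v^r$. It vanishes on routes starting at $0$. On the other routes,
$$
\kappa^r=\sum_i(\partial_ih_k)\kappa^{ir}+\sum_{i,l}(\partial_i\partial_lh_k)v^{ir}(v^{lr}-v^l).
$$
Unrolling this recursion shows that $\kappa^j(0,x)$ is (4). Taylor's theorem gives
$$\Phi_{-s}(\Phi_s(z))=z+s^2\big(b-(v\cdot\nabla)v\big)(z)+O(s^3).$$
If $0\in\Gamma$, the left side has feature part $g_{1-a}(g_a(x))$ at $z=(\varepsilon a,x)$ and $s=(1-2a)\varepsilon$. This proves the second-order statement. Polynomial growth of derivatives is preserved under composition, which bounds the remainders. ∎

**Lemma A.2.** If $\Gamma$ is not coherent with $H$, then $\xi\not\equiv0$ in almost every polynomial $H$-model.

*Proof.* The field is polynomial in the coefficients and in $x$, so one example of degree at most two suffices. If $0\notin\Gamma$, take linear mechanisms with all edge coefficients equal to one. Then $\xi_j=|\Gamma_j|$, which is nonzero for some $j$.

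Otherwise, choose $k$, $r$ and $\{i,l\}\in H_k$ violating coherence. Let $j$ be the last node of $r$. Take linear mechanisms with indeterminate edge coefficients, and add the single term $z_iz_l$ to $h_k$. Then
$$\xi_j(0)=\sum_{r':\,k\leadsto j}\omega(r')Q(r'),\qquad Q(r')=2st-sT-St,$$
where $s=\omega(\Gamma_i(r'))$, $t=\omega(\Gamma_l(r'))$, $S=\omega(\Gamma_i)$ and $T=\omega(\Gamma_l)$. This formula also covers $i=l$.

The $\omega(r')$ are distinct monomials in edges entering nodes after $k$. The $Q(r')$ involve only edges entering nodes before $k$. It therefore suffices to show $Q(r)\not\equiv0$.

Suppose that $Q(r)\equiv0$. If $s\equiv0$, then $St\equiv0$, so either $i$ is frozen or both parents are factual. Both alternatives contradict our choice. The case $t\equiv0$ is symmetric. Hence, for all positive edge coefficients,
$$S/s+T/t=2.\tag{6}$$

Suppose $\gamma\in\Gamma_i\setminus\Gamma_i(r)$. Give the edges of $\gamma$ coefficient one, and let all other coefficients tend to zero. Every other path from $0$ to $i$ uses an edge outside $\gamma$. Thus $S\ge1$ while $s\to0$, contradicting (6).

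It follows that $\Gamma_i\subseteq\Gamma_i(r)$, and likewise $\Gamma_l\subseteq\Gamma_l(r)$. Both ratios in (6) are then at most one, so both equal one. The two parents are therefore counterfactual, again a contradiction. ∎

### A.3 Proof of Theorem 3.5

**Coherent case.** For a route $r$ starting at $k$, put $\Delta^r(z)=z^{[r]}-z_k$. We prove by induction on $k$ that
$$\Delta^r(Gz)=-\Delta^r(z)\quad\text{for all }z.\tag{7}$$
For $k=0$, this holds because $G$ flips $a$. For one-node routes, (7) says $(G^2z)_k=z_k$.

Let $k\ge1$. Partition its parents at $r$ into the frozen parents $O$, the other factual parents $F$, the other counterfactual parents $C$, and the remainder $N$. By coherence, every pair of $H_k$ that avoids $O$ lies within $F$ or within $C$.

With $z_O$ fixed, the Hessian of $h_k$ is therefore block diagonal, and its $N$ block is zero. Hence
$$h_k=h^F(z_F)+h^C(z_C)+\sum_{i\in N}c_iz_i,$$
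where the functions and coefficients may depend on $z_O$. Since $(Gz)_O=z_O$, the same decomposition applies at $z$ and at $Gz$. Thus
$$\Delta^r(z)=h^C((Gz)_C)-h^C(z_C)+\sum_{i\in N}c_i\Delta^{ir}(z).$$
By induction, replacing $z$ with $Gz$ reverses the sign of both the difference and the sum. This proves (7), and so $G^2=\mathrm{id}$. Theorem 3.3 gives optimality.

**Incoherent case: infinite orbits.** Rescaling $A$ preserves the class of polynomial $H$-models. Lemmas A.1 and A.2 therefore show that, for each $a$, the map $G^2(a,x)-(a,x)$ is a nonzero polynomial map in the coefficients and $x$. By Fubini's theorem, almost every model has $G^2z\ne z$ for almost every $z$. Fix such a model.

Let $j=j(z)$ be the first coordinate changed by $G^2$, and let $c=c(z)\ne0$ be the change. This change depends only on earlier coordinates, which $G^2$ fixes. Consequently $j$ and $c$ are constant along the $G^2$-orbit, and
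$$(G^{2n}z)_j=z_j+nc\qquad(n\in\mathbb Z).$$
The orbit is therefore infinite.

The set $W=\{z:0\le z_{j(z)}/c(z)<1\}$ meets each such $G^2$-orbit exactly once. Volume preservation gives $\int_W\sum_n\rho(G^{2n}z)\,dz=1$, so this sum is finite almost everywhere. Applying this at both $z$ and $Gz$ gives $\sum_nw_n(z)<\infty$. Thus (2) assigns strictly positive weight to every point of the orbit.

**Incoherent case: finite post-processors.** Choose a countable base of balls in $\{0,1\}\times\mathbb R^d$. For each ball $B$, choose a smooth function $\beta_B$ with values in $[0,1/4]$ that is positive exactly on $B$.

Suppose a finite post-processor were always optimal. For almost every $z$, it would return (2) simultaneously for $\phi^*=1/2$ and for all $\phi^*=1/2+\beta_B$. Fix such a $z$ with an infinite orbit and summable weights.

The run on $1/2$ leaves some orbit point unqueried. Choose $B$ containing that point and no queried point. The runs on $1/2$ and $1/2+\beta_B$ are then identical, but their correct answers differ. This is a contradiction. ∎

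### A.4 Proof of Corollary 3.6

Part 1 follows from the definition.

For part 2, coherence says that $0\in\Gamma$ and that $\Gamma_i(r)\in\{\varnothing,\Gamma_i\}$ always. This holds when $\Gamma$ consists of the paths avoiding an edge set. Conversely, assume coherence and let $E=\{i\to k:\Gamma_i(k)=\varnothing\}$. For a path $\gamma$ ending at $i$, we have $\gamma k\in\Gamma$ exactly when $\gamma\in\Gamma$ and $(i\to k)\notin E$. Induction on length shows that $\Gamma$ consists of the paths avoiding $E$.

For part 3, suppose $\Gamma$ consists of the paths avoiding $R$. At a route meeting $R$, all parents are factual. At any other route, all parents are counterfactual. Hence $\Gamma$ is coherent.

Conversely, assume coherence and let $R=\{k:\Gamma_k=\varnothing\}$. A feature $k\notin R$ has a parent that is not factual at the one-node route $k$. Pairing it with each parent shows that all parents are counterfactual, since frozen parents are counterfactual too. Thus $\gamma k\in\Gamma$ exactly when $\gamma\in\Gamma$ and $k\notin R$. Induction on length completes the characterization.

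Finally, for such $\Gamma$ and general mechanisms, $G$ flips $a$, preserves $z_k$ for $k\in R$, and preserves $u_k$ for the other features. These data determine the record, so $G^2=\mathrm{id}$. ∎

### A.5 Proofs of Theorem 3.7 and Corollary 3.8

Write $\|\cdot\|$ for the $L^2(q)$ norm. For $\psi\in L^2(q)$, define
$$V(\psi)=\sup\Big\{\int\psi\,\xi\cdot\nabla\zeta\,dx:\ \zeta\in C_c^\infty,\ |\zeta|\le q\Big\}.$$
This functional is convex and lower semicontinuous. Since $\operatorname{div}\xi=0$, it equals $\int|\xi\cdot\nabla\psi|q$ for smooth $\psi$.

**Lemma A.3.** If $t>0$ and $V(\psi)\le t$, then $\psi$ is an $L^2(q)$ limit of functions in $C_c^\infty$ with $V\le t$.

*Proof.* By the Riesz representation theorem, $\nu=\operatorname{div}(\psi\xi)$ is a Radon measure with $\int q\,d|\nu|=V(\psi)$. Take smooth cutoffs $0\le\chi_R\le1$ that equal one on the ball of radius $R$ and satisfy $|\nabla\chi_R|\le C/R$. Then $\chi_R\psi\to\psi$, and
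$$V(\chi_R\psi)\le V(\psi)+C\|\psi\|\,\|\xi\|/R.$$

Now suppose $\psi$ has compact support, and let $k_\sigma$ be a standard even mollifier. The commutator lemma (DiPerna and Lions, 1989, Lemma II.1) states that, for $\xi\in C^1$ and $\psi\in L^2_{\rm loc}$,
$$\xi\cdot\nabla(\psi*k_\sigma)-(\xi\cdot\nabla\psi)*k_\sigma\to0\quad\text{in }L^1_{\rm loc}.$$
Also $\int q|\nu*k_\sigma|\le\int(q*k_\sigma)\,d|\nu|\to V(\psi)$. Hence $\limsup V(\psi*k_\sigma)\le V(\psi)$.

Combining the two steps gives $\psi_n\in C_c^\infty$ with $\psi_n\to\psi$ and $\limsup V(\psi_n)\le t$. Multiplying by $t/\max\{t,V(\psi_n)\}$ finishes the proof. ∎

**Upper bound.** Take $\psi\in C_c^\infty$ with $V(\psi)<t$. If $0\notin\Gamma$, set $\phi(a,x)=\psi(x)$. If $0\in\Gamma$, let $b$ be a group of smallest probability and set
$$\phi(b,x)=\psi(x),\qquad\phi(1-b,x)=\psi(g_{1-b}(x)).$$
In the latter case, group $1-b$ has no violation, and group $b$ has violation $|\psi-\psi\circ g_{1-b}\circ g_b|$.

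The features are bounded by a polynomial in $|U|$, uniformly for $\varepsilon\le1$. In both cases, Lemma A.1 and dominated convergence therefore give
$$\mathrm{TE}_\Gamma(\phi)/\eta_\varepsilon\to V(\psi),\qquad\mathcal R(\phi)-\mathcal R^*\to\|\psi-m_0\|^2.$$
Functions with $V(\psi)=t$ are handled by scaling them slightly toward zero. Thus $\limsup\mathcal E_\varepsilon(t\eta_\varepsilon)\le\Psi(t)$.

**Lower bound.** Take $\varepsilon\to0$ along a sequence of feasible predictors whose excess risks converge to the lower limit. Write $\phi_a=\phi(a,\cdot)$, suppressing $\varepsilon$.

The conditional feature densities $q_{a,\varepsilon}$ converge locally uniformly to $q>0$. Hence each $\phi_a$ is bounded in $L^2$ on compact sets. Along a subsequence, it converges weakly on every compact set to some $\psi_a$. Put $\psi=p_0\psi_0+p_1\psi_1$. Weak lower semicontinuity, applied on increasing compact sets, gives
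$$
\liminf\mathcal E_\varepsilon(t\eta_\varepsilon)\ge\sum_ap_a\|\psi_a-m_0\|^2\ge\|\psi-m_0\|^2.
$$
By Lemma A.3, it remains to prove $V(\psi)\le t$.

Fix $\zeta\in C_c^\infty$ with $|\zeta|\le q$. Set
$$
(S_a,\sigma_a)=\begin{cases}(g_{1-a}\circ g_a,\ \varepsilon^2),&0\in\Gamma,\\(g_a,\ (1-2a)\varepsilon),&0\notin\Gamma.\end{cases}
$$
Lemma A.1 gives $S_a=\mathrm{id}+\sigma_a\xi+o(\sigma_a)$ locally uniformly. Solving the triangular equations shows that $g_a^{-1}$ and $S_a^{-1}$ tend locally uniformly to the identity. Thus $(\zeta-\zeta\circ S_a^{-1})/\sigma_a$ converges uniformly to $\xi\cdot\nabla\zeta$, with supports in a fixed compact set. By volume preservation,
$$
\frac1{\sigma_a}\int(\phi_a-\phi_a\circ S_a)\zeta=\int\phi_a\frac{\zeta-\zeta\circ S_a^{-1}}{\sigma_a}\longrightarrow\int\psi_a\,\xi\cdot\nabla\zeta.\tag{8}
$$

Let $e_a=\int|\phi_a-\phi_{a'}\circ g_a|\,q_{a,\varepsilon}$, so that $p_0e_0+p_1e_1\le t\eta_\varepsilon$. Both $|\zeta|$ and $|\zeta\circ g_a^{-1}|$ are at most $1+o(1)$ times either conditional density.

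If $0\in\Gamma$, the triangle inequality and a change of variables give
$$
\begin{aligned}
\int|\phi_a-\phi_a\circ S_a||\zeta|
&\le\int|\phi_a-\phi_{1-a}\circ g_a||\zeta|+\int|\phi_{1-a}-\phi_a\circ g_{1-a}||\zeta\circ g_a^{-1}|\\
&\le(1+o(1))(e_0+e_1)\le(1+o(1))t\varepsilon^2.
\end{aligned}
$$
If $0\notin\Gamma$, the same integral is at most $(1+o(1))e_a$. In either case, averaging (8) with weights $p_a$ yields $\int\psi\,\xi\cdot\nabla\zeta\le t$. Hence $V(\psi)\le t$.

**Threshold.** If $\Psi(t)=0$, lower semicontinuity gives $t^*=V(m_0)\le t$. The converse follows from Lemma A.3. This proves Theorem 3.7.

**The corollary.** In the coherent case, $(\phi^*+\phi^*\circ G)/2$ is fair. It differs from $\phi^*$ by at most $\varepsilon$ times a polynomial in $|x|$, so its excess risk is $O(\varepsilon^2)$.

Otherwise, Lemma A.2 gives $\xi\not\equiv0$ in almost every polynomial model. Then $t^*=\int|\theta\cdot\xi|q>0$ for $\theta$ outside a proper subspace. For these targets, $\liminf\mathcal E_\varepsilon(0)\ge\Psi(t^*/2)>0$. ∎

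### A.6 Proof of Proposition 5.1

By periodicity, a fair predictor is a function of $(A,U_1,U_2\bmod\delta)$. Let $\varphi$ be the standard normal density. By Poisson summation, $U_2\bmod\delta$ has density
$$\vartheta(u)=\sum_{n\in\mathbb Z}\varphi(u+n\delta)=\frac1\delta\Big(1+2\sum_{n\ge1}e^{-n^2b^2/2}\cos(nbu)\Big).$$
Independence and $\varphi'(u)=-u\varphi(u)$ show that the conditional mean of $Y$ given these variables is $-\vartheta'/\vartheta$. By Parseval's identity, the explained variance is at most
$$
\int_0^\delta\frac{\vartheta'^2}{\vartheta}\le\frac{2b^2\sum_{n\ge1}n^2e^{-n^2b^2}}{1-2\sum_{n\ge1}e^{-n^2b^2/2}}\le2.1\,b^2e^{-b^2}.
$$
The last step uses $b\ge\pi$. The sum in the numerator is then at most $1.001e^{-b^2}$, and the denominator exceeds $0.98$.

For the frontier, $\xi=(0,-\delta)$, $m_0=x_2$, and $q$ is standard normal. Gaussian integration by parts gives $\mathbb E[\psi X_2]=\mathbb E[\partial_2\psi]\le t/\delta$ for every feasible $\psi$. By Cauchy–Schwarz,
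$$\|\psi-x_2\|\ge\mathbb E[(X_2-\psi)X_2]\ge1-t/\delta.$$
The function $\min\{1,t/\delta\}\,x_2$ has $V\le t$ and squared error $(1-t/\delta)_+^2$. Lemma A.3 shows that this value equals $\Psi(t)$. ∎
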